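# The Exact Cost of Synthetic Data under Gaussian and Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharper privacy accounting keeps lowering the noise in differentially private (DP) synthetic data, but the limit of such improvements has been known only up to unspecified constants. We determine it. For $n$ records from a universe of size $N$ and $k$ bounded linear queries, the optimal worst-case error under $\mu$-Gaussian DP (GDP) is

$$(1+o(1))\left(\frac{2\log k\,\sqrt{2\log N}}{\mu n}\right)^{1/2}$$

whenever this quantity vanishes and $N,k$ are superpolynomial in $n$. The same formula holds under $\mu^2/2$-zCDP. It is attained by multiplicative weights driven by an Exponential mechanism whose temperature is redrawn in every round. Conversely, every mechanism that aims at a smaller error fails with probability tending to one, even if it need not output synthetic data. The formula is also exact for parities and marginals of growing order.

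## 1 Introduction

Practical DP synthesizers such as AIM (McKenna et al., 2022) compose many small mechanisms, so their accuracy depends on both their design and their accounting. Ganev et al. (2026) recently improved the accounting. They found the GDP parameter of bounded-range (BR) mechanisms and used it to build AIM-GDP. They left open how to split the budget optimally, and whether using only Gaussian components would give a tighter analysis. Behind both questions lies a more basic one: *how accurate can synthetic data be at a given budget, over all algorithms and all analyses?*

The order of magnitude is understood. Private multiplicative weights reaches error $\Delta$ with $O(\sqrt{\log N}\log k/\Delta^2)$ records at fixed privacy parameters (Hardt and Rothblum, 2010; Hardt et al., 2012). Bun et al. (2014) and Lyu and Talwar (2024) showed that this rate is optimal under approximate DP, and Błasiok et al. (2019) gave workload-dependent bounds under zero-concentrated DP (zCDP). These results leave constant factors undetermined. Since accounting methods differ by constant factors, the results cannot tell us whether a pipeline is optimal.

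We give what is, to our knowledge, the first asymptotically exact answer. Our contributions are:

1. **An exact threshold (Theorem 4.3).** The optimal error equals the Hoeffding bound for a *non-private* sample of $n/r$ records, where $r=\sqrt{2\log N}/\mu$. To first order, GDP costs no more than zCDP, and synthetic data costs no more than arbitrary query answers.

2. **An optimal algorithm (Theorem 4.1).** Tempered MW works for every workload, has a finite-sample guarantee, and spends its whole budget on selection.

3. **A strong converse (Theorem 4.2).** It applies to every zCDP mechanism and extends to marginals, the type of workload that AIM targets (Corollary 4.4).

4. **A limit on replacing the Exponential mechanism (Proposition 3.2).** No equally accurate selection rule, Gaussian or otherwise, improves on the trade-off curve of Ganev et al.

**Table 1:** Records needed for a given error, relative to the optimum. The first two rows come from the usual analysis, recalled in Section 4.

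| Method | Privacy | Records |
|---|---|---|
| One temperature, each round converted to GDP | GDP | $\le\sqrt{2\pi}$ |
| One temperature | zCDP | $\le 2$ |
| Tempered MW | GDP, hence zCDP | $\le 1$ |
| Every mechanism | zCDP or GDP | $\ge 1$ |

## 2 Problem Statement

### 2.1 Setting and Objective

A dataset $S$ is a finite multiset from a universe $\mathcal X$ of size $N\ge2$. Neighbouring datasets differ by adding or removing one record. A workload $\mathcal Q$ is a list of $k$ functions $q:\mathcal X\to[-1,1]$. The target size $n$ is public. We require privacy on all datasets and accuracy on those of size $n$.

Write $q(S)=\frac1n\sum_{x\in S}q(x)$, and $q(p)=\mathbb E_{x\sim p}\,q(x)$ for a distribution $p$. The error of an answer vector $z\in\mathbb R^k$ is $\max_q|z_q-q(S)|$. A synthetic distribution $p$ gives the answers $z_q=q(p)$, and we denote its error by $\mathrm{err}(p)$. Logarithms are natural unless marked otherwise. Throughout,

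$$L=\log N,\qquad K=\log(2k),\qquad r=\frac{\sqrt{2L}}{\mu},\qquad \Delta=\sqrt{\frac{2Kr}{n}}.$$

To first order, $r$ is the largest noise value in a $\mu$-GDP Gaussian histogram on $\mathcal X$.

**Our goal** is to show that $\Delta$ is the smallest error achievable for all workloads.

### 2.2 Technical Background

Let $f$ be a trade-off function, so in particular convex. A mechanism is $f$-DP if every test between its outputs on neighbouring datasets with type I error $\alpha$ has type II error at least $f(\alpha)$. It is $\mu$-GDP if this holds for $f(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$. It is $\rho$-zCDP if $D_\tau(M(S)\,\|\,M(S'))\le\tau\rho$ for all neighbours and all Rényi orders $\tau>1$. We use two standard facts:

- $\mu$-GDP implies $\mu^2/2$-zCDP (Dong et al., 2022).
- A $\rho$-zCDP mechanism satisfies $D_\tau(M(S)\,\|\,M(S'))\le\tau g^2\rho$ whenever $S,S'$ are $g$ neighbouring steps apart (Bun and Steinke, 2016).

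A mechanism is $\nu$-BR if, for each pair of neighbours, its log-likelihood ratio lies in an interval of length $\nu$ (Durfee and Rogers, 2019). It is then $\nu^2/8$-zCDP (Cesar and Rogers, 2021). Ganev et al. (2026) show that it is $f_\nu$-DP and $\mu_{\rm BR}(\nu)$-GDP, with

$$f_\nu(\alpha)=\frac{1-\alpha}{\alpha e^\nu+1-\alpha},\qquad \mu_{\rm BR}(\nu)=-2\Phi^{-1}\!\left(\frac1{e^{\nu/2}+1}\right).$$

For small $\nu$ we have $\mu_{\rm BR}(\nu)^2\approx\frac\pi2\cdot\frac{\nu^2}{4}$. Thus a BR step is charged $\pi/2$ times as much as a Gaussian step with the same zCDP cost. The optimal general conversion from zCDP to GDP loses at least the same factor (Chen et al., 2026).

## 3 Building Blocks for an Exact Analysis

This section collects our tools. Their proofs are in Appendix A.

**Composing BR mechanisms.** An optimal algorithm cannot afford the factor $\pi/2$. The factor disappears if we convert the whole composition at once.

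**Lemma 3.1.** *Consider an adaptive composition of $T$ mechanisms with finite output sets, where the $t$-th is $\nu_t$-BR for every history. The composition is $\mu$-GDP with*
$$\mu=\frac12\Big(\sum_t\nu_t^2\Big)^{1/2}+\frac14\max_t\nu_t .$$

The closest earlier result is the residue filter of Regehr et al. (2026), which removes the factor asymptotically for pure DP queries. Our proof uses the Gaussian isoperimetric function as a martingale potential, an idea from Mertens and Zamir (1977) and Bobkov (1997).

Changing the selection rule does not remove the factor.

**Proposition 3.2.** *Fix $\nu>0$ and a trade-off function $f$. For each $k$, let $M_k$ map score vectors in $\mathbb R^k$ to indices, and be $f$-DP for vectors at $\ell_\infty$ distance at most $1$. Suppose that, uniformly over inputs, the selected score is within $(1+o(1))\frac2\nu\log k$ of the maximum with probability $1-o(1)$ as $k\to\infty$. Then $f\le f_\nu$ on $(0,1)$. In particular, if every $M_k$ is $\mu$-GDP, then $\mu\ge\mu_{\rm BR}(\nu)$.*

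The $\nu$-BR Exponential mechanism has this accuracy. So an equally accurate replacement built from Gaussian mechanisms cannot have a smaller GDP budget. The proof is a fingerprinting argument in the spirit of Bafna and Ullman (2017) and Steinke and Ullman (2017).

**Hiding a parity.** The next lemma will show that slightly fewer than $r$ identical records can hide a short parity of their shared value. The use of short parities as randomness extractors goes back to work such as Dziembowski and Maurer (2004). For $J=(j_1,\dots,j_v)\in[\ell]^v$ and $y\in\{\pm1\}^\ell$, put $\chi_J(y)=y_{j_1}\cdots y_{j_v}$.

**Lemma 3.3.** *For each $\gamma\in(0,1/4)$ there is $\kappa\in(0,1)$ with the following property. Let $P_0$ and $(P_y)_{y\in\{\pm1\}^\ell}$ be distributions such that*
$$D_\tau(P_y\,\|\,P_0)\le\tau(1-2\gamma)\,\ell\log2\quad\text{for all } y \text{ and all }\tau>1 .$$
*Let $Y$ be uniform, let $Z\sim P_Y$, and let $J$ be independent and uniform on $[\ell]^v$. Then every event $G$ determined by $(Y,Z)$ satisfies*
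$$\mathbb E\,\big|\mathbb E[\chi_J(Y)\mathbf 1_G\mid Z,J]\big|\le\zeta:=\kappa^{v/2}+3\cdot2^{-\gamma^2\ell/4}.$$

**Covering codes.** Call $C\subseteq\{\pm1\}^m$ an *$H$-cover* if $\max_{c\in C}\langle c,x\rangle\ge H$ for every $x\in\{\pm1\}^m$. Let $\odot$ denote the coordinatewise product. We need a version of the classical construction by random translates (cf. Cohen, 1983).

**Lemma 3.4.** *Let $\varpi$ be the probability that a sum of $m$ independent uniform signs is at least $H$. If $b,u$ are positive integers with $\varpi b^u\ge m$, then there are lists $C_1,\dots,C_u$, each of $b$ sign vectors, such that $\{c^1\odot\dots\odot c^u: c^j\in C_j\}$ is an $H$-cover.*

## 4 Applications to Synthetic Data

We now combine these tools. The proofs are in Appendix B.

**Synthesis with Tempered MW.** Let $\mathcal Q^\pm$ list the $2k$ queries $\pm q$. Given $\gamma\in(0,1)$, set

$$\theta=\frac rn,\qquad \Lambda=\frac{2K}{\Delta},\qquad \xi=\frac{\Delta}{\sqrt{2L}},\qquad B=(1-2\xi)(\mu n)^2 .$$

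> **Algorithm 1 (Tempered MW).**
>
> 1. Draw $\lambda_1,\lambda_2,\dots$ independently with density $1/(\lambda\log(1/\gamma))$ on $[\gamma\Lambda,\Lambda]$. Let $T$ be the first index with $\sum_{t\le T}\lambda_t^2\ge B$.
> 2. Let $p_1$ be uniform on $\mathcal X$. For $t=1,\dots,T$:
>    - select $q_t\in\mathcal Q^\pm$ with probability proportional to $\exp\big(\lambda_t(q(S)-q(p_t))\big)$;
>    - set $p_{t+1}(x)\propto p_t(x)\exp(\theta\lambda_tq_t(x))$.
> 3. Output $\bar p=\sum_{t\le T}\lambda_t^2p_t\big/\sum_{t\le T}\lambda_t^2$.

**Theorem 4.1.** *Suppose $\xi\le1/4$. Algorithm 1 is $\mu$-GDP and runs for at most $1+2L/(\gamma\Delta)^2$ rounds. For every workload and every dataset of size $n$,*
$$\mathrm{err}(\bar p)\le(1+\gamma+2\xi+R)\,\Delta,$$
*where $R$ is a random variable with $\mathbb ER=0$ and $\mathbb ER^2\le72/L$.*

Multiplicative weights with sampled queries and no measurements has been used before (Hsu et al., 2013; Fitzsimons, 2026). With one inverse temperature $\lambda$, the usual analysis bounds the expected error by $\sqrt{2L/T}+K/\lambda$. The zCDP constraint is $\lambda\sqrt T=\mu n$, and optimizing gives $\sqrt2\,\Delta$. Converting each round to GDP multiplies the required $n$ by a further $\sqrt{\pi/2}$. These calculations give the first two rows of Table 1.

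The new ingredient is the distribution of $\lambda_t$. The progress made in a round is proportional to $\lambda\psi'(\lambda)$, where $\psi$ is the log-partition function of the current errors. Averaging against $d\lambda/\lambda$ recovers $\psi$, and $\psi$ controls the maximum error. This identity is known as thermodynamic integration (see Gelman and Meng, 1998). Random noise parameters have been used in DP for other purposes (Mohammady et al., 2020).

**A converse for all mechanisms.** Our hard workload has a product form. As in Bun et al. (2014), it places a reconstruction problem (Dinur and Nissim, 2003) on top of a second hard problem. Here the second problem is a packing, and neither part may lose a constant factor.

**Theorem 4.2.** *Let $\gamma,\ell,v,\zeta$ be as in Lemma 3.3, and let $C\subseteq\{\pm1\}^m$ be an $H$-cover. Suppose there are records $x(i,y)\in\mathcal X$, not necessarily distinct, and queries $q_{c,J}\in\mathcal Q$ such that*
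$$q_{c,J}(x(i,y))=c_i\,\chi_J(y)\quad\text{for all } i\in[m],\ y\in\{\pm1\}^\ell,\ c\in C,\ J\in[\ell]^v .$$
*Let $g$ be a positive integer with $mg\le n$ and $g^2\rho\le(1-2\gamma)\ell\log2$. If a $\rho$-zCDP mechanism has error at most $\Delta'$ with probability at least $\beta>0$ on every dataset of size $n$, then*
$$\Delta'\ge\frac gn\left(H-\sqrt{2m\,(\zeta/\beta)\log|C|}\right).$$

**The exact threshold.** The two bounds meet.

**Theorem 4.3 (Main theorem).** *Fix $\mu>0$, and let $N$ and $k$ depend on $n$ so that*
$$\Delta\to0\qquad\text{and}\qquad\log n=o(\min\{\log N,\log k\}).$$
*For every $\eta\in(0,1)$ and all sufficiently large $n$:*

*(a) For every workload of $k$ queries, some $\mu$-GDP mechanism outputs $n$ synthetic records whose error is at most $(1+\eta)\Delta$ with probability at least $1-\eta$, on every dataset of size $n$.*

*(b) For some workload of $k$ queries, every $\mu^2/2$-zCDP mechanism with outputs in $\mathbb R^k$ has error greater than $(1-\eta)\Delta$ with probability at least $1-\eta$, on some dataset of size $n$.*

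Because GDP implies zCDP, both parts hold under both notions.

**Parities and marginals.** The same threshold governs natural workloads.

**Corollary 4.4.** *Fix $\mu>0$. Let $\mathcal X=\{\pm1\}^d$, with $w\to\infty$, $w=o(d)$ and $\log n=o(w\log(d/w))$. Suppose that*
$$\Delta_w:=\left(\frac{2w\log(d/w)\sqrt{2d\log2}}{\mu n}\right)^{1/2}\to0 .$$
*Then, in the sense of (a) and (b) above:*

1. *The optimal error for all parities of at most $w$ attributes is $(1+o(1))\Delta_w$.*
2. *If also $2^w\le\log d$, the optimal maximum total variation error over all $w$-way marginal tables is $(1+o(1))\Delta_w/2$.*

## 5 Conclusions

For large workloads and universes, $n$ records under $\mu$-GDP support the same worst-case accuracy as $\mu n/\sqrt{2\log N}$ records sampled without privacy. A composition of Exponential mechanisms reaches this limit. No other budget split, choice of primitives or accountant improves on it to first order, as long as the final guarantee is stated in GDP or zCDP.

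**Limitations.** Optimality is asymptotic and worst-case. It does not cover marginals of small fixed order, and we do not claim that Tempered MW beats AIM on real data. Like MWEM, the algorithm takes time polynomial in $N$ and $k$. The constant is proved for add/remove neighbours. We do not determine it for pure DP, or for a guarantee consisting of a single pair $(\varepsilon,\delta)$.

## References

- M. Bafna, J. Ullman. The price of selection in differential privacy. COLT, 2017.
- J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA, 2019.
- S. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. Ann. Probab., 1997.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
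- M. Cesar, R. Rogers. Bounding, concentrating, and truncating: unifying privacy loss composition for data analytics. ALT, 2021.
- Y.-W. Chen, A. Pandey, J. Awan. Optimal conversion from zero-concentrated to Gaussian differential privacy. arXiv:2611.01218, 2026.
- G. Cohen. A nonconstructive upper bound on covering radius. IEEE Trans. Inf. Theory, 1983.
- I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS, 2003.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.
- D. Durfee, R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. NeurIPS, 2019.
- S. Dziembowski, U. Maurer. Optimal randomizer efficiency in the bounded-storage model. J. Cryptology, 2004.
- J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.
- G. Ganev, V. Doroshenko, A. Ganesh, J. F. Gomez, R. McKenna, B. Kulynych. Tight end-to-end accounting for differentially private synthetic data. arXiv:2610.17249, 2026.
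- A. Gelman, X.-L. Meng. Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. Statist. Sci., 1998.
- M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. NeurIPS, 2012.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- J. Hsu, A. Roth, J. Ullman. Differential privacy for the analyst via private equilibrium computation. STOC, 2013.
- X. Lyu, K. Talwar. Fingerprinting codes meet geometry. arXiv:2412.14396, 2024.
- R. McKenna, B. Mullins, D. Sheldon, G. Miklau. AIM: an adaptive and iterative mechanism for differentially private synthetic data. PVLDB, 2022.
- J.-F. Mertens, S. Zamir. The maximal variation of a bounded martingale. Israel J. Math., 1977.
- M. Mohammady et al. R²DP. arXiv:2009.09451, 2020.
- M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat, M. Lécuyer. Privacy filters are captured by residues. arXiv:2602.15815, 2026.
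- T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

## A Proofs of the Building Blocks

### A.1 Composition of BR mechanisms (Lemma 3.1)

Let $I(u)=\varphi(\Phi^{-1}(u))$, where $\varphi$ is the standard normal density, and set $I(0)=I(1)=0$. This function is continuous and concave, with $I''=-1/I$ on $(0,1)$. We proceed in three steps.

**A one-step inequality.** Let $u\in(0,1)$, and let $X$ have mean zero with $u+X\in[0,1]$. Taylor's formula gives
$$\Gamma:=I(u)-\mathbb EI(u+X)=\mathbb E\int_0^1\frac{(1-z)X^2}{I(u+zX)}\,dz .$$
By Cauchy–Schwarz and then concavity,
$$\Big(\tfrac12\mathbb E|X|\Big)^2\le\Gamma\int_0^1(1-z)\,\mathbb EI(u+zX)\,dz\le\tfrac12\Gamma I(u).$$
Thus $\mathbb E|X|\le\sqrt{2\Gamma I(u)}$. For $a\ge0$ and $\sigma>0$, the AM–GM inequality now gives
$$a\,\mathbb E|X|\le\Big(\sigma+\frac{a^2}{2\sigma}\Big)I(u)-\sigma\,\mathbb EI(u+X).\tag{1}$$
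This also holds for $u\in\{0,1\}$, where $X=0$.

**Interpolation.** Fix two neighbouring datasets. Given a history, let $P_t^0,P_t^1$ be the two laws of the $t$-th output. They have the same support, on which $\omega_t=\log(P_t^1/P_t^0)$ ranges over an interval of length $\nu_t$.

For $s\in[0,1]$, let $P^s$ be the law of the transcript with conditionals $P_t^s\propto P_t^0e^{s\omega_t}$. Writing $\mathcal F_t$ for the history through round $t$,
$$\frac d{ds}\log P^s=\sum_t\big(\omega_t-\mathbb E^s[\omega_t\mid\mathcal F_{t-1}]\big).$$
For a test $\phi$ with values in $[0,1]$, put $F(s)=\mathbb E^s\phi$ and $u_t=\mathbb E^s[\phi\mid\mathcal F_t]$. With $a_t=\nu_t/2$,
$$F'(s)=\sum_t\mathbb E^s[(u_t-u_{t-1})\,\omega_t]\le\sum_ta_t\,\mathbb E^s|u_t-u_{t-1}|.\tag{2}$$
For the inequality, subtract from $\omega_t$ the midpoint of its interval, which is $\mathcal F_{t-1}$-measurable.

**Telescoping.** We may assume that all $\nu_t>0$. Let $V_t=\sum_{i>t}a_i^2$ and $\sigma_t=\sqrt{V_t}+\frac12\max_ia_i$, so that $\sigma_0=\mu$. Then
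$$\sigma_{t-1}-\sigma_t=\frac{a_t^2}{\sqrt{V_{t-1}}+\sqrt{V_t}}\ge\frac{a_t^2}{2\sqrt{V_t}+a_t}\ge\frac{a_t^2}{2\sigma_t}.$$
Apply (1) conditionally on $\mathcal F_{t-1}$, with $\sigma=\sigma_t$. The $t$-th term on the right of (2) is then at most $\sigma_{t-1}\mathbb E^sI(u_{t-1})-\sigma_t\mathbb E^sI(u_t)$. Summing gives $F'(s)\le\mu I(F(s))$.

All $P^s$ have the same support. So either $F$ is constantly $0$ or $1$, or it stays in $(0,1)$. In the latter case $(\Phi^{-1}\circ F)'\le\mu$. In both cases $F(1)\le\Phi(\Phi^{-1}(F(0))+\mu)$, which is $\mu$-GDP. ∎

### A.2 Optimality of the BR curve (Proposition 3.2)

Fix $\nu'\in(0,\nu)$ and $\alpha\in(0,1)$. For $i\in[k]$, independently draw $V_i\sim\mathsf{Bern}(\alpha)$ and $G_i$ with $\Pr[G_i=j]\propto e^{-\nu'j}$ for integers $j\ge0$. The vectors $x=2G+\mathbf 1$ and $x'=2(G+V)$ are neighbours. Given $(G,V)$, test $x$ against $x'$ by rejecting when the selected index $i^*$ has $V_{i^*}=1$.

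On input $x$, the index is independent of $V$. So the type I error, averaged over $(G,V)$, equals $\alpha$.

On input $x'$, we have $\max_iG_i=(1+o(1))(\log k)/\nu'$ in probability. Accuracy therefore forces $G_{i^*}+V_{i^*}\ge1$ with probability $1-o(1)$. Given $x'$, the index is independent of $V$. For each $j\ge1$, Bayes' rule gives
$$\Pr[V_i=0\mid G_i+V_i=j]=\frac{1-\alpha}{\alpha e^{\nu'}+1-\alpha}=f_{\nu'}(\alpha).$$
So the averaged type II error is at most $f_{\nu'}(\alpha)+o(1)$.

By convexity of $f$, we get $f(\alpha)\le f_{\nu'}(\alpha)$. Now let $\nu'\uparrow\nu$. For the GDP claim, take $\alpha=1/(e^{\nu/2}+1)$, at which $f_\nu(\alpha)=\alpha$. ∎

### A.3 Hiding a parity (Lemma 3.3)

Let $f_y=dP_y/dP_0$, and let $\mathbb E_y$ denote the uniform average over $y$. The quantity to be bounded equals
$$\mathbb E_J\int\big|\mathbb E_y[\chi_J(y)\mathbf 1_G(y,z)f_y(z)]\big|\,dP_0(z).$$
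We split it according to whether $f_y(z)$ exceeds $2^{(1-\gamma)\ell}$.

**Large likelihood ratios.** These contribute at most $\mathbb E_yP_y[f_y>2^{(1-\gamma)\ell}]$. Markov's inequality for $f_y^{\tau-1}$, with $\tau=1+\gamma/2$, bounds this by
$$2^{(\tau-1)(\tau(1-2\gamma)-(1-\gamma))\ell}\le2^{-\gamma^2\ell/4}.$$

**Small likelihood ratios.** Put
$$h_z(y)=\mathbf 1_G(y,z)f_y(z)\mathbf 1[f_y(z)\le2^{(1-\gamma)\ell}],\qquad A_z=\mathbb E_yh_z(y).$$
Then $\int A_z\,dP_0\le1$. Choose $\kappa\in(0,1)$ so that the binary entropy of $(1-\kappa)/2$ is $\gamma/2$ bits. By the volume bound for Hamming balls, for each $y$ the fraction of $y'$ with $|\langle y,y'\rangle|>\kappa\ell$ is at most $2\cdot2^{-(1-\gamma/2)\ell}$. Hence
$$\mathbb E_J\big(\mathbb E_y\chi_J(y)h_z(y)\big)^2=\mathbb E_{y,y'}\Big[h_z(y)h_z(y')\Big(\frac{\langle y,y'\rangle}{\ell}\Big)^v\Big]\le\kappa^vA_z^2+2^{1-\gamma\ell/2}A_z .$$
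Take square roots and integrate, using $\int\sqrt{A_z}\,dP_0\le1$. This part contributes at most $\kappa^{v/2}+\sqrt2\cdot2^{-\gamma\ell/4}$.

The two contributions sum to at most $\zeta$. ∎

### A.4 Covering codes (Lemma 3.4)

Let $U_0=\{x\in\{\pm1\}^m:\sum_ix_i<H\}$, which has density $1-\varpi$. Define
$$U_j=\{x: c\odot x\in U_{j-1}\text{ for all }c\in C_j\}.$$
If $C_j$ consists of $b$ independent uniform vectors, the expected density of $U_j$ is the $b$-th power of the density of $U_{j-1}$. At each step, fix a list that does at least this well.

Then $U_u$ has density at most $(1-\varpi)^{b^u}\le e^{-m}<2^{-m}$, so it is empty. But $U_u$ is exactly the set of $x$ whose inner product with every $c^1\odot\dots\odot c^u$ is less than $H$. ∎

## B Proofs for Synthetic Data

### B.1 Analysis of Tempered MW (Theorem 4.1)

The parameters satisfy
$$\Lambda=\xi\mu n,\qquad\theta\Lambda^2=2K,\qquad\theta\mu n=\sqrt{2L}.$$
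The stopping rule gives
$$B\le\sum_{t\le T}\lambda_t^2\le B+\Lambda^2=(1-\xi)^2(\mu n)^2.\tag{3}$$
It also gives $T\le1+B/(\gamma\Lambda)^2\le1+2L/(\gamma\Delta)^2$.

**Privacy.** Condition on the schedule $(\lambda_t)$, which is independent of the data. Adding a record changes each exponent in round $t$ by at most $\lambda_t/n$ in absolute value. So the round is $2\lambda_t/n$-BR. By Lemma 3.1 and (3), the transcript is GDP with parameter at most $(1-\xi)\mu+\xi\mu/2\le\mu$. Averaging over schedules preserves this guarantee, because the Gaussian trade-off function is convex.

**Regret.** Now let $|S|=n$, let $h$ be the empirical distribution of $S$, and put $e_t=q_t(S)-q_t(p_t)$. Hoeffding's lemma gives
$$\mathrm{KL}(h\|p_{t+1})\le\mathrm{KL}(h\|p_t)-\theta\lambda_te_t+\tfrac12\theta^2\lambda_t^2 .$$
Since $\mathrm{KL}(h\|p_1)\le L$, summing and using (3) shows that on every run
$$\sum_{t\le T}\lambda_te_t\le\frac L\theta+\frac\theta2(\mu n)^2=\theta(\mu n)^2.\tag{4}$$

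**Integrating over the temperature.** Define
$$\psi_p(\lambda)=\log\Big(\frac1{2k}\sum_{q\in\mathcal Q^\pm}e^{\lambda(q(S)-q(p))}\Big).$$
This function is convex in $p$ and convex in $\lambda$. By the symmetry of $\mathcal Q^\pm$, it satisfies $0\le\psi_p(\lambda)\le2\lambda$ for $\lambda\ge0$. Keeping only the largest term of the sum gives
$$\mathrm{err}(p)\le\frac{K+\psi_p(\Lambda)}{\Lambda}=\frac\Delta2\Big(1+\frac{\psi_p(\Lambda)}K\Big).\tag{5}$$

Let $\mathcal F_t$ be generated by $(\lambda_i,q_i)_{i\le t}$. Both $p_t$ and the event $\{T\ge t\}$ are $\mathcal F_{t-1}$-measurable, while $\lambda_t$ is independent of $\mathcal F_{t-1}$. On $\{T\ge t\}$, the selection rule gives $\mathbb E[e_t\mid\mathcal F_{t-1},\lambda_t]=\psi_{p_t}'(\lambda_t)$. Therefore
$$\mathbb E[\lambda_te_t\mid\mathcal F_{t-1}]=\frac{\psi_{p_t}(\Lambda)-\psi_{p_t}(\gamma\Lambda)}{\log(1/\gamma)}\ge\frac{(1-\gamma)\,\psi_{p_t}(\Lambda)}{\log(1/\gamma)},$$
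where the inequality uses convexity and $\psi_{p_t}(0)=0$. We also have $\mathbb E\lambda_t^2=(1-\gamma^2)\Lambda^2/(2\log(1/\gamma))$. It follows that
$$X_t=\lambda_te_t-c\,\lambda_t^2\,\psi_{p_t}(\Lambda),\qquad c=\frac2{(1+\gamma)\Lambda^2}=\frac\theta{(1+\gamma)K},$$
satisfies $\mathbb E[X_t\mid\mathcal F_{t-1}]\ge0$. Moreover, $|X_t|\le2\lambda_t+4\lambda_t^2/\Lambda\le6\lambda_t$.

**The error bound.** Let $W=\sum_{t\le T}(X_t-\mathbb E[X_t\mid\mathcal F_{t-1}])$. Since $T$ is a bounded stopping time, $\mathbb EW=0$ and
$$\mathbb EW^2\le36\,\mathbb E\sum_{t\le T}\lambda_t^2\le36(\mu n)^2 .$$
From (4) and $\sum_{t\le T}X_t\ge W$, we obtain
$$c\sum_{t\le T}\lambda_t^2\psi_{p_t}(\Lambda)\le\theta(\mu n)^2-W .$$
Put $A=(1+\gamma)/(1-2\xi)$. Convexity in $p$, nonnegativity of $\psi$, and (3) give
$$\psi_{\bar p}(\Lambda)\le\frac1B\sum_{t\le T}\lambda_t^2\psi_{p_t}(\Lambda)\le AK\Big(1-\frac W{\mu n\sqrt{2L}}\Big).$$
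Since $\xi\le1/4$, we have $A\le1+2\gamma+4\xi\le4$. Substituting into (5) proves the theorem with $R=-AW/(2\mu n\sqrt{2L})$. ∎

### B.2 The converse (Theorem 4.2)

We find two datasets with nearly opposite parities for which the same output is accurate.

**Each parity is nearly unbiased.** Draw $Y_1,\dots,Y_m$ independently and uniformly from $\{\pm1\}^\ell$. Let $S(Y)$ contain $g$ copies of each $x(i,Y_i)$, together with $n-mg$ fixed records. Let $Z=M(S(Y))$, and let $G$ be the event that $Z$ has error at most $\Delta'$. Then $\Pr[G]\ge\beta$. Draw $J$ independently and uniformly, and put $U_i=\chi_J(Y_i)$.

Fix $i$ and condition on $Y_{-i}$. Let $P_y$ be the output law when $Y_i=y$, and let $P_0$ be the output law when the $i$-th group is deleted. Group privacy gives $D_\tau(P_y\|P_0)\le\tau g^2\rho$. So Lemma 3.3 applies, and
$$\mathbb E\,\big|\mathbb E[U_i\mathbf 1_G\mid Z,J,Y_{-i}]\big|\le\zeta .$$
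Let $\mathbb E'$ denote expectation conditional on $G$. By Bayes' rule, the left side equals $\Pr[G]\cdot\mathbb E'\big|\mathbb E'[U_i\mid Z,J,Y_{-i}]\big|$. The variables $U_1,\dots,U_{i-1}$ are functions of $(J,Y_{-i})$, so Jensen's inequality gives
$$\mathbb E'|b_i|\le\zeta/\beta,\qquad\text{where } b_i=\mathbb E'[U_i\mid Z,J,U_1,\dots,U_{i-1}].\tag{6}$$

**An antithetic coupling.** Sample $(Z,J)$ from its law given $G$, and take independent uniform variables $s_1,\dots,s_m\in[0,1]$. Generate $U$ one coordinate at a time, setting $U_i=1$ if $s_i\le(1+b_i)/2$ and $U_i=-1$ otherwise. Generate $U'$ by the same rule, using $1-s_i$ and its own earlier coordinates. Given $(Z,J)$, each of the two vectors has the law of $(\chi_J(Y_i))_i$ conditional on $(Z,J)$ and $G$.

Let $V_i=1$ if $s_i\le1/2$, and $V_i=-1$ otherwise. By (6), each of the events $U_i\ne V_i$ and $U_i'\ne-V_i$ has probability at most $\zeta/(2\beta)$. So the set $A=\{i:U_i=U_i'\}$ has expected size at most $m\zeta/\beta$.

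Conditional on $G$, the output $Z$ is accurate for $S(Y)$ almost surely. Hence there exist $z$, $J$ and tuples $y,y'$ such that:

- $z$ has error at most $\Delta'$ for both $S(y)$ and $S(y')$;
- the vector $a$ with $a_i=\frac12(\chi_J(y_i)-\chi_J(y_i'))$ vanishes on a set $A$ of size at most $m\zeta/\beta$, and equals $\pm1$ elsewhere.

**Separating the two datasets.** For each $c\in C$,
$$q_{c,J}(S(y))-q_{c,J}(S(y'))=\frac{2g}n\langle c,a\rangle .$$
The triangle inequality therefore gives $\Delta'\ge\frac gn\max_c\langle c,a\rangle$.

Let $\epsilon$ have independent uniform signs on $A$ and zeros elsewhere. Then $a+\epsilon\in\{\pm1\}^m$. The covering property and the subgaussian maximal inequality give
$$H\le\max_c\langle c,a\rangle+\mathbb E\max_c\langle c,\epsilon\rangle\le\max_c\langle c,a\rangle+\sqrt{2|A|\log|C|}.$$
Combining these two bounds with $|A|\le m\zeta/\beta$ proves the theorem. ∎

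### B.3 The exact threshold (Theorem 4.3)

The hypotheses imply $L,K,r\to\infty$, $\xi\to0$ and $K=o(n/r)$. In particular $r\le n$ eventually, so $\log L=O(\log n)=o(K)$.

**Part (a).** Run Algorithm 1 with $\gamma=\eta/2$. By Theorem 4.1 and Chebyshev's inequality, $\mathrm{err}(\bar p)\le(1+3\eta/4)\Delta$ with probability tending to one. Then draw $n$ independent records from $\bar p$. This is post-processing, and the expected additional error is at most $\sqrt{2K/n}=\Delta/\sqrt r=o(\Delta)$. Markov's inequality completes this part.

**Part (b).** Put $\rho=\mu^2/2$ and $\beta=\eta$, and note that $r^2\rho=L$. Fix $\gamma\in(0,1/4)$ with $(1-2\gamma)^{3/2}>1-\eta$. Then fix an integer $v$ with $\kappa^{v/2}\le\gamma^2\beta/2$. Set
$$g=\lfloor(1-2\gamma)r\rfloor,\qquad m=\lfloor n/g\rfloor,\qquad H=(1-\gamma)\sqrt{2mK}.$$
Suppose that we can choose integers $\ell,b,u$ such that
$$\ell\log2\ge(1-2\gamma)L,\qquad(1-o(1))K\le u\log b\le K.\tag{7}$$
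Then $g^2\rho\le(1-2\gamma)^2L\le(1-2\gamma)\ell\log2$. Also $\zeta/\beta\le\gamma^2$ eventually, since $\ell\to\infty$.

We have $H\to\infty$ and $H=o(m)$. Apply the standard bound $\binom mj\ge e^{m\,\mathrm{Ent}(j/m)}/(m+1)$ at $j=\lceil(m+H)/2\rceil$, where $\mathrm{Ent}$ is the binary entropy in nats. This gives
$$\varpi\ge\frac{\exp\big(-(1+o(1))H^2/(2m)\big)}{m+1}=\exp\big(-((1-\gamma)^2+o(1))K\big),$$
because $\log m=o(K)$. Thus $\varpi b^u\ge m$ eventually, and Lemma 3.4 provides an $H$-cover $C$ with $\log|C|\le K$.

Suppose that the workload contains the queries $q_{c,J}$. By Theorem 4.2, any error $\Delta'$ attained with probability at least $\eta$ on every dataset satisfies
$$\Delta'\ge\frac gn(1-2\gamma)\sqrt{2mK}=(1-o(1))(1-2\gamma)^{3/2}\Delta>(1-\eta)\Delta .$$
This is the assertion of (b).

It remains to construct the workload. Take
$$\ell=\lfloor\log_2(N/m)\rfloor,\qquad u=1,\qquad b=\lfloor k/\ell^v\rfloor .$$
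These satisfy (7), because $\log m=o(L)$ and $\log\ell=o(K)$. Embed $[m]\times\{\pm1\}^\ell$ in $\mathcal X$. Define $q_{c,J}(i,y)=c_i\chi_J(y)$ on this set, and $q_{c,J}=1$ elsewhere. There are at most $b\ell^v\le k$ such queries, and we repeat one of them to reach $k$. ∎

### B.4 Parities and marginals (Corollary 4.4)

**Parities.** The number of parities of at most $w$ attributes lies between $(d/w)^w$ and $(ed/w)^w$. So $K=(1+o(1))w\log(d/w)$ and $\Delta=(1+o(1))\Delta_w$. The upper bound is Theorem 4.3(a).

For the lower bound, repeat the argument of B.3 with
$$u=w-v,\qquad b=\lfloor\gamma d/w\rfloor,\qquad\ell=d-ub\ge(1-\gamma)d .$$
These satisfy (7), because $v$ is fixed while $w$ and $d/w$ tend to infinity.

Index the first $ub$ attributes by the entries of the lists $C_1,\dots,C_u$. In the record $x(i,y)$, let the attribute indexed by $c$ equal $c_i$, and let the last $\ell$ attributes equal $y$. Then $(c^1\odot\dots\odot c^u)_i\,\chi_J(y)$ is a parity of at most $u+v=w$ attributes of $x(i,y)$. So the workload contains all the queries required by Theorem 4.2.

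**Marginals.** Twice the maximum total variation error of a synthetic dataset equals its error on the workload of all $\pm1$-valued functions of $w$ attributes. This workload can be listed with $\binom dw2^{2^w}$ queries. When $2^w\le\log d$, it again has $K=(1+o(1))w\log(d/w)$, so Theorem 4.3(a) gives the upper bound.

Conversely, marginal tables with total variation error at most $\Delta'/2$ determine every parity of at most $w$ attributes to within $\Delta'$. The lower bound for parities therefore applies. ∎
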